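\documentclass[oneside,reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\He}{\mathcal E}
\newcommand{\rl}{\underline\rho}
\newcommand{\ru}{\overline\rho}
\newcommand{\Wp}{W^{1,2}_{p,\mathrm{loc}}}
\newcommand{\head}[1]{\par\bigskip\noindent{\bf #1}\par\nopagebreak\medskip}

\begin{document}
\begin{center}
{\LARGE\bf Equilibrium Investment and Consumption\\[4pt]
with General Utility over Finite and Infinite Horizons}

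\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent{\bf Abstract.}
We study Merton's problem without commitment in a Black--Scholes market with positive interest rate and excess return. Utilities are $C^1$, strictly concave and satisfy the Inada conditions. The discount function is positive, with a bounded and uniformly continuous discount rate. Equilibria are sought among regular feedback policies, essentially those with a finite and twice differentiable value. For the infinite horizon we prove that a stationary equilibrium exists whenever the problem with commitment has finite value, provided that the utility satisfies a lower integrability condition or the discount function satisfies a tail condition. The tail condition holds for both pseudo-exponential families of Ekeland and Pirvu. It is sharp among the integrable discount functions $(1+\alpha s)^{-\gamma}e^{-\delta s}$: finite commitment value guarantees a regular stationary equilibrium, for all markets and utilities, if and only if $\gamma\le1$. Under an explicit inequality between the discount rates, the market and the growth of the utilities, the stationary equilibrium is unique and is the limit of the finite-horizon ones. For every finite horizon we prove existence and uniqueness under one integrability condition, with no bound on relative risk aversion.

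\section{Introduction}

An investor whose discount rate is not constant will want to revise tomorrow the plan she makes today. If she cannot bind her later selves, the relevant solution is a policy from which no self gains by a short deviation. Such a policy is described by a nonlocal Hamilton--Jacobi--Bellman (HJB) equation. With constant relative risk aversion (CRRA), wealth factors out of this equation. With other utilities it does not, and even the existence of a solution is in question.

\head{Existing Research}

The equilibrium approach goes back to Strotz \cite{St}, and its continuous-time form to Ekeland and Lazrak \cite{EL}. Ekeland and Pirvu \cite{EP} applied it to Merton's problem. Their main theorem says that, for two families of pseudo-exponential discount functions, a smooth solution of a parabolic system yields an equilibrium. They state a counterpart for the infinite horizon. They produce solutions only for CRRA utility, and find cases with two stationary equilibria. Ekeland, Mbodji and Pirvu \cite{EMP} treat CRRA utility with general discounting on a finite horizon. General equilibrium HJB equations are developed in \cite{Yo,BKM}.

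The closest work is that of Mbodji \cite{Mb}, which follows \cite{MP}. He takes marginal utility as the state variable and finds the equilibrium from the unique fixed point of an equation for a weighted average of the discount rates. His horizon is finite, his utility is $C^2$, and relative risk aversion lies between two positive constants. His discount function is twice differentiable in the evaluation date and may depend on both dates separately. We use his change of variable and his fixed-point equation throughout.

L\"u, Ma and Wang \cite{LMW1,LMW2} prove global well-posedness results with controlled diffusion, for finite horizons, compact control sets and bounded data. For the infinite horizon, Wang, Yu, Zhang and Zhou \cite{WYZZ} obtain relaxed equilibria with bounded rewards and uncontrolled diffusion. The preprint \cite{LQ} treats infinite-horizon linear-quadratic problems. It shows that linear equilibria exist when the integral of the discount function is large enough and can fail to exist otherwise, a phenomenon akin to the one found below. None of these results covers Merton's problem with general utility on an infinite horizon.

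\head{Our Contributions}

We replace the solvability hypothesis of \cite{EP} by conditions on the data, for both horizons. All statements concern the regular policies of Definition \ref{d:reg}.

Our main result is Theorem \ref{t:ex}. It gives a stationary equilibrium whenever the commitment value is finite and one of two further conditions holds, one on the utility and one on the discount function. For the discount functions of \cite{EP} the second condition is automatic, so every Inada utility with finite commitment value is covered. The difficulty is that, along an approximation, utility can escape to the infinitely distant future. Theorem \ref{t:non} shows that existence can indeed fail, and Corollary \ref{c:hyp} locates the exact threshold for generalized hyperbolic discounting.

Theorem \ref{t:un} gives an explicit sufficient condition for the stationary equilibrium to be unique and to attract the finite-horizon equilibria. For bounded or logarithmic utility it reads $\ru-\rl<2\theta\sqrt{\rl}$, where $\theta$ is the Sharpe ratio and $\rl>0$ and $\ru$ are the extreme discount rates. Theorem \ref{t:fin} gives existence and uniqueness on every finite horizon under an integrability condition, without the second derivatives and the bounds on risk aversion of \cite{Mb}. Both uniqueness results come from one differential inequality for a Hellinger distance. This is modelled on relative entropy proofs of uniqueness for McKean--Vlasov equations \cite{La,Ar}.

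\head{Organization of the paper}

Section 2 sets out the model. Section 3 characterizes equilibria and solves the finite-horizon problem. Section 4 is devoted to the infinite horizon, and Section 5 concludes. The proofs are collected in the Appendix.

\section{The model and problem formulation}

\subsection{Financial Market}
There is a bank account with rate $r>0$ and a stock with excess return $\mu>0$ and volatility $\sigma>0$. The stock is driven by a Brownian motion $B$, whose augmented filtration we use. Put
\[
\theta=\frac\mu\sigma,\qquad a=\frac{\theta^2}2,\qquad b=r+a,\qquad H(s)=e^{-bs-\theta B(s)}.
\]
The horizon is $T\in(0,\infty]$. Let $\nu$ be Lebesgue measure on $[0,T)$, plus a unit mass at $T$ if $T<\infty$. Integrals $\int_t^T\cdots\,\nu(ds)$ include this mass.

\subsection{Investment-consumption policies and wealth processes}
An \emph{admissible policy} is a progressively measurable pair $(\zeta,c)$ such that $c\ge0$ and $\zeta^2+c$ is almost surely integrable on bounded intervals. Its components are the proportion of wealth held in the stock and the ratio of consumption to wealth. Wealth follows
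\[
dX=X\big[(r+\mu\zeta-c)\,ds+\sigma\zeta\,dB\big],\qquad X(t)=x>0.
\]
We set $c(T)=1$ if $T<\infty$. Since $HX+\int HcX\,ds$ is a nonnegative local martingale,
\begin{equation}\label{budget}
\E\int_t^T\frac{H(s)}{H(t)}\,c(s)X(s)\,\nu(ds)\le x.
\end{equation}

\subsection{Utility Function}
The utility of consumption $U:(0,\infty)\to\R$ is $C^1$, strictly increasing and strictly concave, with $U'(0+)=\infty$ and $U'(\infty)=0$. We put $U(0)=U(0+)$ and
\[
I=(U')^{-1},\qquad \tilde U(y)=\sup_{x>0}\,[U(x)-xy],\qquad g(z)=U(I(e^z)).
\]
When $T<\infty$, the utility of final wealth $\hat U$ has the same properties, and $\hat I,\hat g$ are defined likewise. We write $U_s=U$, $g_s=g$ for $s<T$, and $U_T=\hat U$, $g_T=\hat g$.

\subsection{Discount Function}
The discount function $h$ is positive and $C^1$, with $h(0)=1$. Its rate is $\rho=-h'/h$. When $T=\infty$ we assume that $h$ is integrable and that $\rho$ is bounded and uniformly continuous. Let $\rl$ and $\ru$ be the infimum and supremum of $\rho$ up to the horizon, and let $\omega=\ru-\rl$. The pseudo-exponential discount functions of \cite{EP} are
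\begin{equation}\label{pseudo}
\lambda e^{-\rho_1s}+(1-\lambda)e^{-\rho_2s}\quad(0\le\lambda\le1),\qquad (1+\lambda s)e^{-\rho_1s}\quad(\lambda\ge0),
\end{equation}
where we take $\rho_1,\rho_2>0$.

\subsection{Objective}
The decision-maker at time $t$ evaluates a policy by
\[
J(t,x,\zeta,c)=\E\int_t^Th(s-t)\,U_s(c(s)X(s))\,\nu(ds),
\]
with $J=-\infty$ if the negative part is not integrable. A feedback policy $F=(F_1,F_2)$ gives the amounts invested and consumed, so that
\begin{equation}\label{closed}
dX=\big[rX+\mu F_1(s,X)-F_2(s,X)\big]ds+\sigma F_1(s,X)\,dB.
\end{equation}
Let $v(t,x)$ be the value of $J$ under $F$, and let $w(t,x)$ be the same expectation with $-h'$ in place of $h$. When $T=\infty$ we consider only stationary policies, so $F,v,w$ do not depend on $t$.

\begin{definition}\label{d:reg}
A continuous map $F:[0,T)\times(0,\infty)\to\R\times(0,\infty)$ is a \emph{regular policy} if:
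\begin{enumerate}
\item from each $(t,x)$, equation \eqref{closed} has a pathwise unique, strictly positive strong solution up to the horizon;
\item $\E\int_t^Th(s-t)|U_s(c(s)X(s))|\,\nu(ds)$ is locally bounded in $(t,x)$;
\item $v$ is $C^{1,2}$ and $w$ is continuous for $t<T$, and, if $T<\infty$, $v$ extends continuously by $v(T,\cdot)=\hat U$.
\end{enumerate}
\end{definition}

A \emph{deviation} at $(t,x)$ is an admissible policy with $\sup_s\E[\zeta(s)^4+c(s)^2]<\infty$. For a stopping time $\tau\ge t$, let $J^\tau$ be the value of $J$ when the deviation is used until $\tau$ and the feedback $F$ afterwards.

\begin{definition}\label{d:eq}
A regular policy is a \emph{regular equilibrium} if, for every $(t,x)$, every deviation and every stopping time $\tau\ge t$,
\[
\liminf_{\epsilon\downarrow0}\frac{v(t,x)-J^{\tau\wedge(t+\epsilon)}}{\epsilon}\ge0.
\]
\end{definition}

This is the closed-loop notion of \cite{EP,EMP}, with two changes. A deviation may be abandoned before $t+\epsilon$. Also, no moment condition is imposed on the equilibrium proportions; for $T=\infty$ they will turn out to be bounded.

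We use the following finiteness conditions, of the kind familiar from the martingale method \cite{KLS}:
\begin{align}
T<\infty:&\qquad \E\big[U^+(I(yH(T)))+\hat U^+(\hat I(yH(T)))\big]<\infty\quad\text{for all }y>0;\label{FT}\\
T=\infty:&\qquad J^*(x):=\sup_{\zeta,c}J(0,x,\zeta,c)<\infty\quad\text{for some }x>0.\label{FI}
\end{align}
We call $J^*$ the commitment value. Condition \eqref{FT} holds, for example, if $U$ and $\hat U$ are at most $C(1+x^p)$ with $0<p<1$. Condition \eqref{FI} can be checked as follows.

\begin{lemma}\label{l:dual}
Let $T=\infty$ and $D(y)=\E\int_0^\infty h(s)\,\tilde U^+(yH(s)/h(s))\,ds$. Then \eqref{FI} holds if and only if $D(y)<\infty$ for some $y>0$, and in that case $D(y)<\infty$ for all $y>0$.
\end{lemma}

The proof is in Appendix A.

\section{Finite Horizon}

\subsection{Characterization of Equilibria}
The two propositions of this subsection also hold for $T=\infty$. In both we assume \eqref{FT} or \eqref{FI}, according to the horizon. The first is the usual HJB characterization (compare \cite{EMP,BKM}), which we need without growth bounds on the derivatives of $v$.

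\begin{proposition}\label{p:hjb}
A regular policy is an equilibrium if and only if $v_x>0$, $v_{xx}<0$ and
\begin{equation}\label{foc}
F_1=-\frac{\mu v_x}{\sigma^2v_{xx}},\qquad F_2=I(v_x).
\end{equation}
In that case
\begin{equation}\label{hjb}
v_t+rxv_x-a\frac{v_x^2}{v_{xx}}+\tilde U(v_x)=w.
\end{equation}
\end{proposition}

The proof is in Appendix A. For the discount functions \eqref{pseudo}, equation \eqref{hjb} is the first equation of the system in \cite{EP}, and $w$ is a linear combination of the two unknowns there. Their second equation is the Feynman--Kac equation of their auxiliary unknown.

As in \cite{Mb}, we pass to the variable $z=\log v_x$. Let $\mathcal Q$ be the set of Borel functions $q:[0,T)\times\R\to[\rl,\ru]$, independent of $t$ when $T=\infty$. For $q\in\mathcal Q$ let $Z^{t,z}$ solve
\begin{equation}\label{Z}
dZ=(q(s,Z)-b)\,ds-\theta\,dB,\qquad Z(t)=z.
\end{equation}
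Put $u(t,s,z)=\E\,g_s(Z^{t,z}(s))$ and $m=-u_z$, and define
\begin{align*}
V(t,z)&=\int_t^Th(s-t)\,u(t,s,z)\,\nu(ds),& M(t,z)&=\int_t^Th(s-t)\,m(t,s,z)\,\nu(ds).
\end{align*}
Let $W$ and $N$ be the same two integrals with $-h'=\rho h$ in place of $h$.

\begin{definition}
A rate $q\in\mathcal Q$ is \emph{consistent} if $N=qM$ almost everywhere. When $T=\infty$ we also require that $\int_0^\infty h(s)\E|g(Z^{0,z}(s))|\,ds<\infty$ for all $z$, and that $\int_0^\infty e^{-z}M(z)\,dz<\infty$.
\end{definition}

\begin{proposition}\label{p:rate}
The regular equilibria are exactly the policies given by
\begin{equation}\label{policy}
\X(t,z)=\int_z^\infty e^{-y}M(t,y)\,dy,\qquad F(t,\X(t,z))=\Big(\frac\theta\sigma e^{-z}M(t,z),\ I(e^z)\Big),
\end{equation}
where $q$ is consistent. Moreover $v(t,\X(t,z))=V(t,z)$ and $v_x(t,\X(t,z))=e^z$.
\end{proposition}

The proof is in Appendix B.

\subsection{Existence and Uniqueness}

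\begin{theorem}\label{t:fin}
Let $T<\infty$ and assume \eqref{FT}. There is exactly one regular equilibrium. It is given by \eqref{foc}, and its value is a classical solution of \eqref{hjb} with $v(T,\cdot)=\hat U$.
\end{theorem}

The proof is in Appendix C. The theorem applies, for instance, to $U(x)=\hat U(x)=-e^{1/x}$, whose relative risk aversion is unbounded, and to utilities that are not twice differentiable.

\section{Infinite Horizon}

We now take $T=\infty$. The following is our main result.

\begin{theorem}\label{t:ex}
Assume that the commitment value is finite and that one of the following conditions holds.
\begin{enumerate}
\item[(a)] $\displaystyle\E\int_0^\infty h(s)\,U^-\big(I(ye^{\ru s}H(s))\big)\,ds<\infty$ for all $y>0$.
\item[(b)] The rate $\rho(s)$ has a limit $\delta$ as $s\to\infty$, and
\[
\int_0^\infty h_*(s)\,ds=\infty,\qquad\text{where}\quad h_*(s)=\min_{0\le s'\le s}e^{\delta s'}h(s').
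\]
\end{enumerate}
Then a regular stationary equilibrium exists. Every such equilibrium has a $C^3$ value function and bounded proportions $F_1(x)/x$ and $F_2(x)/x$.
\end{theorem}

The proof is in Appendix D.

\begin{remark}
Condition (a) holds for every $h$ if $U$ is bounded below. It holds for logarithmic utility if $\int_0^\infty s\,h(s)\,ds<\infty$. Condition (b) does not involve $U$. It holds for both families \eqref{pseudo}, since there $e^{\delta s}h(s)$ is bounded away from zero.
\end{remark}

Uniqueness needs some restriction, in view of the example with two equilibria in \cite{EP}. Let $k_1\in[0,1]$ and $k_2\ge0$ satisfy
\begin{equation}\label{growth}
\int_0^\infty\min\big\{U'(x)^{1-k_1},\,U'(x)^{1+k_2}\big\}\,dx<\infty.
\end{equation}
With $k_1=1$ this puts no restriction on $U$ near zero. Define
\[
\Psi=\max\Big\{ak_1^2+k_1\Big(\ru-b+\frac\omega2\Big),\ ak_2^2+k_2\Big(b-\rl+\frac\omega2\Big)\Big\},\qquad
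\Lambda=\rl-\frac{\omega^2}{4\theta^2}-\Psi.
\]

\begin{theorem}\label{t:un}
Assume \eqref{growth} and $\Lambda>0$. Then there is exactly one regular stationary equilibrium $F$. Suppose that $\hat U$ also satisfies \eqref{growth}, and let $F^T$ and $v^T$ be the equilibrium and the value for horizon $T$. As $T\to\infty$, uniformly for $x$ in compact subsets of $(0,\infty)$,
\[
F^T(0,x)\to F(x),\qquad v^T_x(0,x)-v'(x)=O(e^{-\Lambda T/2}).
\]
\end{theorem}

The proof is in Appendix E.

\begin{remark}
For bounded $U$ one may take $k_1=k_2=0$, and for logarithmic $U$ any small positive values. In both cases it suffices that $\rl>0$ and $\omega<2\theta\sqrt{\rl}$. With $\theta=0.4$ and $\rl=4\%$, this allows any $\ru<20\%$.
\end{remark}

\subsection{CRRA Preferences}
Finite commitment value alone does not give an equilibrium. The next result excludes all regular stationary equilibria, whether or not they are linear in wealth. We write $(h*h)(s)=\int_0^sh(s')h(s-s')\,ds'$.

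\begin{theorem}\label{t:non}
Suppose that $h$ is nonincreasing and that $h*h\le C_hh$ for a constant $C_h$. Let $U(x)=x^{1-R}/(1-R)$, where $R>1$ and
\begin{equation}\label{noncond}
R\Big(1-\frac{rR}a\Big)>C_h(\ru+a).
\end{equation}
Then the commitment value is finite, but there is no regular stationary equilibrium.
\end{theorem}

The proof is in Appendix F.

\begin{corollary}\label{c:hyp}
Let $h(s)=(1+\alpha s)^{-\gamma}e^{-\delta s}$ be integrable, with $\alpha,\gamma>0$ and $\delta\ge0$. A regular stationary equilibrium exists for every market and every utility with finite commitment value if and only if $\gamma\le1$.
\end{corollary}

\begin{proof}
If $\gamma\le1$, condition (b) holds. If $\gamma>1$, splitting the convolution at $s/2$ gives $h*h\le 2^{\gamma+1}h/(\alpha(\gamma-1))$. Condition \eqref{noncond} is then met by taking $R$ large and $r=a/(2R)$.
\end{proof}

\section{Concluding Remarks}

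For pseudo-exponential discounting, the equilibrium that \cite{EP} obtains from a hypothetical solution of the HJB system exists for every Inada utility satisfying \eqref{FT} or \eqref{FI}. For other discount functions, the infinite horizon is sensitive to the subexponential factor in $h$.

Some questions remain. The uniqueness and nonexistence results are proved only among regular policies. We do not claim that the condition $\Lambda>0$ is optimal. Outside the family of Corollary \ref{c:hyp}, there are discount functions covered neither by condition (b) nor by Theorem \ref{t:non}.

\section{Appendix}

The letter $C$ denotes constants that may change from line to line, and $K$ is a bound for $|q-b|$ over $\mathcal Q$. We write $\Wp$ for the local parabolic Sobolev spaces, always with every $p<\infty$. The following standard facts are used.
\begin{itemize}
\item Equation \eqref{Z} has a pathwise unique strong solution \cite{Zv}. By Girsanov's theorem, the law of $Z(s)$ is equivalent to Lebesgue measure for $s>t$. Pathwise uniqueness makes the solutions of \eqref{Z} and of \eqref{closed} strong Markov and monotone in the initial point.
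\item A continuous $f$ for which $f_t+af_{zz}$ is locally bounded lies in $\Wp$. With a bounded drift and $C_b^2$ terminal data, the backward Cauchy problem has a bounded solution, with local $W^{1,2}_p$ bounds that depend on the drift only through its supremum \cite[Ch.~IV]{LSU}.
\item It\^o's formula holds for $\Wp$ functions of a locally nondegenerate diffusion with locally bounded coefficients \cite[\S2.10]{Kr}.
\item Nonnegative weak solutions of uniformly parabolic divergence-form equations with bounded coefficients satisfy the local boundedness, H\"older and Harnack estimates \cite{AS}.
\end{itemize}

Adding constants to $U$ and $\hat U$ affects none of our statements. Except in Appendix F, we arrange that $g(0)=\hat g(0)=0$. Let
\[
\K f(z)=\int_0^\infty e^{-y}f(z+y)\,dy,
\]
so that $(\K f)'=\K f-f$. The function $g$ is continuous and strictly decreasing, and $dg=e^z\,d[I(e^z)]$. Since $(e^{-z}\tilde U(e^z))'=-e^{-z}g(z)$ and $\tilde U(y)/y\to0$ as $y\to\infty$, we have
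\begin{equation}\label{Kg}
\K g(z)=\tilde U(e^z),\qquad g^-(z)\le\K g^-(z)\le e^z\K g^-(0)=I(1)e^z.
\end{equation}
The same holds for $\hat g$.

\head{A\quad Proofs of Lemma \ref{l:dual} and Proposition \ref{p:hjb}}

\emph{Proof of Lemma \ref{l:dual}.} For $x\ge0$ and $y>0$,
\begin{equation}\label{fenchel}
h(s)U^+(x)\le h(s)\tilde U^+(yH(s)/h(s))+yH(s)x.
\end{equation}
With \eqref{budget} this gives $J^*(x)\le D(y)+xy$.

Conversely, $J^*$ is concave and $J^*(x)\ge U(rx)\int_0^\infty h$. So \eqref{FI} implies $J^*(x)\le C+xy$ for all $x$ and some $y>0$. The market is complete and $r>0$, so the consumption stream $\xi_n=\min\{n,\max\{1,I(yH/h)\}\}$ can be financed from the wealth $\E\int_0^\infty H\xi_n\,ds$. Hence $\E\int_0^\infty[hU(\xi_n)-yH\xi_n]\,ds\le C$. The integrand is at least $hU(1)-yH$ and increases to $\sup_{x\ge1}[hU(x)-yHx]$. The supremum over $x<1$ is at most $hU(1)$. Therefore $D(y)<\infty$.

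Finally, the increment of $\log(H/h)$ over $[s,s+1]$ is at most $\ru-b-\theta(B(s+1)-B(s))$. For each $L$, this is below $-L$ on an event of probability $p_L>0$ independent of the past. Thus $D(y)\ge p_Le^{-\ru}D(ye^{-L})$, and $D$ is finite everywhere. \hfill$\square$

\medskip
We record a consequence of the finiteness conditions:
\begin{equation}\label{dom}
\E\sup_{s\le S,\ |z|\le n}|g(z-\theta B(s))|<\infty\qquad\text{for all }n.
\end{equation}
For $T<\infty$ this holds with $S=T$, and also for $\hat g$, by \eqref{FT}, \eqref{Kg}, monotonicity and the reflection principle. For $T=\infty$ it holds for every $S$. Indeed, Lemma \ref{l:dual} gives arbitrarily large $S$ with $\E\tilde U^+(yH(S))<\infty$ for all $y$, and convexity of $\tilde U$ gives $g^+(z)\le2\tilde U^+(e^z/2)+I(1)$.

\medskip
\emph{Proof of Proposition \ref{p:hjb}.} Put
\[
\mathcal H(t,x;f_1,f_2)=(rx+\mu f_1-f_2)v_x+\tfrac12\sigma^2f_1^2v_{xx}+U(f_2).
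\]
Fix $(t,x)$, a deviation and $\tau$. Let $\tau_0$ be the exit time of the deviating wealth from $(x/2,2x)$, and let $\vartheta=\tau\wedge\tau_0\wedge(t+\epsilon)$. The drift of $\log X$ has bounded second moments and its volatility has bounded fourth moments. Hence $\PP(\tau_0<t+\epsilon)=O(\epsilon^2)$.

On $\{\tau_0<t+\epsilon\}$, the conditional expected utility after $\tau_0$ is bounded above by a constant, whatever the continuation. This follows from \eqref{budget}, \eqref{fenchel}, the bound $h(s-t)\le Ch(s-\tau_0)$, and \eqref{dom} or Lemma \ref{l:dual}. For the continuation $F$ it is also bounded below, by regularity. Therefore
\begin{equation}\label{stop}
J^{\tau\wedge(t+\epsilon)}\le J^\vartheta+O(\epsilon^2).
\end{equation}

Since $\rho$ is bounded and uniformly continuous, $|h(s+\epsilon)-h(s)-\epsilon h'(s)|\le o(\epsilon)h(s)$ uniformly in $s$. So the decision-maker at $t$ values the use of $F$ from $(t',x')$ at $v(t',x')-(t'-t)w(t',x')+o(t'-t)$, uniformly for $x'\in[x/2,2x]$. It\^o's formula and the continuity of $w$ give
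\begin{equation}\label{expand}
J^\vartheta-v(t,x)=\E\int_t^\vartheta\big[v_t-w+\mathcal H(s,X;\zeta X,cX)+(h(s-t)-1)U(cX)\big]ds+o(\epsilon).
\end{equation}
Taking $F$ itself as the deviation until $\tau_0$, we obtain
\begin{equation}\label{lin}
v_t+\mathcal H(t,x;F(t,x))=w.
\end{equation}

If $F$ is an equilibrium, take constant deviations with $c>0$ and $\tau=\tau_0$ in \eqref{expand}. This shows that $F(t,x)$ maximizes $\mathcal H(t,x;\cdot)$. Hence $v_x=U'(F_2)>0$. Since $\mu v_x\neq0$, the maximum in $f_1$ exists only if $v_{xx}<0$. This proves \eqref{foc}, and \eqref{lin} becomes \eqref{hjb}.

Conversely, the stated conditions make $F$ a maximizer. The integrand in \eqref{expand} is then at most $h(s-t)\tilde U(v_x/h(s-t))-\tilde U(v_x)$, which tends to $0$ uniformly as $\epsilon\downarrow0$. Together with \eqref{stop}, this is the equilibrium inequality. \hfill$\square$

\head{B\quad Proof of Proposition \ref{p:rate}}

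We begin with the linear problem.

\begin{lemma}\label{l:lin}
Let $f$ be continuous, nonincreasing and nonconstant, and let it satisfy \eqref{dom}. For $q\in\mathcal Q$ and $0\le s-t\le S$ put $u=\E f(Z^{t,z}(s))$ and $m=-u_z$.
\begin{enumerate}
\item[(i)] The function $u$ is continuous in $(t,z)$, and is bounded for bounded $z$ uniformly in $q,t,s$. For $t<s$ it lies in $\Wp$ and solves $u_t+au_{zz}+(q-b)u_z=0$. There $m$ is continuous and strictly positive, and is a weak solution of
\begin{equation}\label{FP}
m_t+am_{zz}+((q-b)m)_z=0.
\end{equation}
\item[(ii)] There are $\alpha_0\in(0,1)$ and $C$, depending only on $a$ and $K$, such that for $\ell=\min\{1,\sqrt{s-t}\}$ and $0<|z'-z|\le\ell/2$,
\[
m(t,s,z)+\ell^{\alpha_0}\frac{|m(t,s,z')-m(t,s,z)|}{|z'-z|^{\alpha_0}}\le\frac C{\ell^3}\int_t^{t+\ell^2}\!\!\int_{z-\ell}^{z+\ell}m(t',s,y)\,dy\,dt'.
\]
In particular $\ell m$ is bounded for bounded $z$, uniformly in $q,t,s$.
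\item[(iii)] Let $q_n\to q$ weakly-$*$ in $L^\infty$. Let $f_n$ be functions of the same kind with $|f_n|\le|f|$ and $f_n\to f$ locally uniformly. Then $u_n\to u$ and $m_n\to m$ pointwise for $t<s$.
\end{enumerate}
\end{lemma}

\begin{proof}
For terminal data in $C^2_b$, It\^o's formula identifies $u$ with the bounded solution of the Cauchy problem. If $q_n\to q$ weakly-$*$, the $W^{1,2}_p$ bounds give subsequences along which $u_n$ and $\partial_zu_n$ converge locally uniformly. The limit solves the equation for $q$, so it is $u$.

Now $|Z(s)-z+\theta(B(s)-B(t))|\le KS$. By \eqref{dom}, truncating and smoothing $f$ therefore changes $u$ arbitrarily little, uniformly in $q$ and for bounded $z$. The same is true of replacing $f$ by $f_n$ with $n$ large. Interior $W^{1,2}_p$ estimates then give (iii) and the regularity in (i).

Monotonicity in the initial point gives $m\ge0$. If $m$ vanished at some $(t_0,z_0)$, Harnack's inequality would make it vanish on $(t_0,s)\times\R$, and $f$ would be constant. Part (ii) is the local boundedness and H\"older estimate for \eqref{FP}, in its $L^1$ form. Its inner integral equals $u(t',s,z-\ell)-u(t',s,z+\ell)$.
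\end{proof}

For $T=\infty$ we write $P_s$ for the semigroup of $Z$, and $m_s=-(P_sg)'$. Part (ii) gives, for $S\ge1$,
\begin{equation}\label{tail}
\int_S^\infty h(s)m_s(z)\,ds\le C\int_{S-1}^\infty h(s)\big[P_sg(z-1)-P_sg(z+1)\big]ds.
\end{equation}
Let $q\in\mathcal Q$, and assume $\int_0^\infty hP_s|g|\,ds<\infty$ if $T=\infty$. By the lemma and \eqref{tail}, the functions $V,W,M,N$ are continuous for $t<T$, with $M=-V_z>0$ and $N=-W_z$. Multiplying the equation for $u$ by $h(s-t)$ and integrating in $s$ gives, in distributions,
\begin{equation}\label{Veq}
V_t+aV_{zz}+(q-b)V_z+g=W.
\end{equation}
In particular $V\in\Wp$.

\medskip
\emph{From a consistent rate to an equilibrium.}
The functions $V$ and $W$ are integrable against $e^{-z}dz$ on $(0,\infty)$. For $T=\infty$ this follows from $\int_0^\infty e^{-z}M\,dz<\infty$ and $|N|\le CM$. For $T<\infty$ and $z\ge0$ they are dominated by $C+C\,\E(g^-+\hat g^-)(z+KT+\theta|B(T)|)$, and \eqref{Kg} applies. So $\tilde V=\K V$ is continuous, up to $t=T$ if $T<\infty$, and
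\[
\tilde V_z=\tilde V-V=-e^z\X,\qquad \tilde V_{zz}=\tilde V_z+M.
\]
Consistency means $qV_z=W_z$, so \eqref{Veq} reads $V_t+aV_{zz}-bV_z+g=W-W_z$. This equation has constant coefficients. Applying $\K$ gives $\tilde V_t+a\tilde V_{zz}-b\tilde V_z+\K g=W$, that is,
\begin{equation}\label{dualhjb}
\tilde V_t+aM+re^z\X+\K g=W.
\end{equation}
Thus $\tilde V\in C^{1,2}$ and $\X=e^{-z}(V-\tilde V)\in\Wp$. Differentiating \eqref{dualhjb} in $z$ yields
\begin{equation}\label{Xeq}
\X_t+a\X_{zz}+(q-r+a)\X_z-r\X+\kappa=0,\qquad \kappa:=e^{-z}(g-\K g)=I(e^z).
\end{equation}
By It\^o's formula, $X(s)=\X(s,Z(s))$ satisfies
\begin{equation}\label{wealth}
dX=\big[rX-\theta^2\X_z-\kappa(Z)\big]ds-\theta\X_z\,dB.
\end{equation}
As in \eqref{budget}, it follows that
\begin{equation}\label{budget2}
\E\int_t^T\frac{H(s)}{H(t)}\kappa(Z^{t,z}(s))\,ds\le\X(t,z).
\end{equation}
By Fatou's lemma, $\X(t,-\infty)=\infty$. Also $\X(t,+\infty)=0$ and $\X_z=-e^{-z}M<0$. So $\X(t,\cdot)$ maps $\R$ bijectively onto $(0,\infty)$, formula \eqref{policy} defines a continuous $F$, and \eqref{wealth} is \eqref{closed}.

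The inverse of $\X$ in $z$ also lies in $\Wp$, because $\X_z$ is continuous and nonzero. Since $F_1>0$, It\^o's formula applied to this inverse turns any positive solution of \eqref{closed} into a solution of \eqref{Z}. This proves pathwise uniqueness.

For $T<\infty$ we have $\X(T,z)=e^{-z}(\hat g-\K\hat g)=\hat I(e^z)$. For either horizon, the utility received at time $s$ is therefore $g_s(Z(s))$. Hence $v(t,\X)=V$ and $w(t,\X)=W$. Finally, $v(t,x)=\min_z[\tilde V(t,z)+e^zx]$, and the minimum is attained only where $\X(t,z)=x$. At that point
\begin{equation}\label{legendre}
v_t=\tilde V_t,\qquad v_x=e^z,\qquad v_{xx}=e^z/\X_z<0.
\end{equation}
So $F$ is regular and satisfies \eqref{foc}. By Proposition \ref{p:hjb} it is an equilibrium.

\medskip
\emph{From an equilibrium to a consistent rate.}
Let $F$ be a regular equilibrium. Then $F_2=I(v_x)$ increases in $x$, so the expected utility received at each future date is nondecreasing in $x$. Hence $w-\rl v$ and $\ru v-w$ are nondecreasing in $x$. Thus $w$ is locally Lipschitz in $x$, and $w_x/v_x\in[\rl,\ru]$ almost everywhere.

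On the relatively open set $\mathcal O=\{(t,\log v_x(t,x))\}$, let $\X(t,\cdot)$ be the inverse of $\log v_x(t,\cdot)$. Put $q=(w_x/v_x)(t,\X)$ on $\mathcal O$, and $q=\ru$ wherever this is undefined. The Legendre transform $\tilde V=v(t,\X)-e^z\X$ satisfies \eqref{legendre} and $\tilde V_z=-e^z\X$. So \eqref{hjb} becomes
\[
\tilde V_t-ae^z\X_z+re^z\X+\tilde U(e^z)=w(t,\X).
\]
Differentiation in $z$ gives \eqref{Xeq} on $\mathcal O$, and hence $\X\in\Wp(\mathcal O)$. Applying It\^o's formula to the inverse, as above, shows that $Z(s)=\log v_x(s,X(s))$ solves \eqref{Z}. Its law has full support, so $\mathcal O\supset(0,T)\times\R$.

Consumption equals $I(e^{Z(s)})$. If $T<\infty$, concavity gives $v_x(s,\cdot)\to\hat U'$ locally uniformly as $s\uparrow T$, so $X(T)=\hat I(e^{Z(T)})$. Therefore, for $t>0$, the functions $v(t,\X)$ and $w(t,\X)$ are the functions $V$ and $W$ built from $q$. Consequently $M=-e^z\X_z$ and $N=qM$. So $q$ is consistent, and \eqref{policy} holds for $t>0$. It holds at $t=0$ by continuity. \hfill$\square$

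\head{C\quad Proof of Theorem \ref{t:fin}}

\emph{Existence.} Rates that agree almost everywhere give the same process $Z$, and we identify them. Then $\mathcal Q$ is convex, and is compact and metrizable in the weak-$*$ topology. Since $m>0$, the ratio $N/M$ is an average of $\rho$, so $q\mapsto N/M$ maps $\mathcal Q$ into itself. This map is continuous by Lemma \ref{l:lin}(ii), (iii) and dominated convergence. The Schauder--Tychonoff theorem gives a consistent rate, and Proposition \ref{p:rate} gives an equilibrium.

\medskip
For uniqueness we compare two consistent rates $q_1,q_2$. They may belong to the same problem, with $T_1=T_2\le\infty$. For later use we also allow horizons $T_1<T_2=\infty$, with the same $h$ and $U$. In that case $\rl,\ru$ refer to the infinite horizon, $\nu$ is Lebesgue measure on $[0,\infty)$ plus a unit mass at $T_1$, and we set $m_1=0$ for $s>T_1$ and $m_2=0$ for $s=T_1$. Define
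\[
\He(t,z)=\int_t^{T_2}h(s-t)\big(\sqrt{m_1}-\sqrt{m_2}\big)^2(t,s,z)\,\nu(ds).
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{Hbounds}
\big(\sqrt{M_1}-\sqrt{M_2}\big)^2\le\He\le M_1+M_2.
\end{equation}

\begin{lemma}\label{l:hell}
There is a Borel function $\beta(t,z)$ with $\rl-b-\omega/2\le\beta\le\ru-b+\omega/2$ such that
\begin{equation}\label{hell}
\int(\varphi\He)(t_0)\,dz\le\int(\varphi\He)(t_1)\,dz+\int_{t_0}^{t_1}\!\!\int\Big[-\varphi_t+a\varphi_{zz}-\beta\varphi_z+\Big(\frac{\omega^2}{8a}-\rl\Big)\varphi\Big]\He\,dz\,dt
\end{equation}
for all $t_0<t_1<T_1$ and all smooth $\varphi\ge0$ with compact support in $z$. If $T_1=T_2<\infty$, one may also take $t_1=T_1$, with $\He(T_1)=0$.
\end{lemma}

\begin{proof}
Put $d=q_1-q_2$ and $\bar\beta=(q_1+q_2)/2-b$. Fix $s$ for which both $m_i$ are positive, and let $k=\sqrt{m_1m_2}$ and $L=\log(m_1/m_2)$. The $m_i$ are continuous and $\partial_zm_i\in L^2_{\rm loc}$. Mollification in $z$ therefore justifies the chain rule in \eqref{FP}, which gives
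\[
-k_t=ak_{zz}+(\bar\beta k)_z+\frac k4L_z(aL_z+d).
\]
The last term is at least $-d^2k/(16a)$. So $\eta=m_1+m_2-2k$ satisfies
\begin{equation}\label{eta}
-\eta_t\le a\eta_{zz}+\Big(\bar\beta\eta+\frac d2(m_1-m_2)\Big)_z+\frac{d^2}{8a}k.
\end{equation}
If one $m_i$ is identically zero, then $k=0$ and \eqref{eta} reduces to \eqref{FP}.

When $m_1$ and $m_2$ come from the same terminal function at time $s$, we claim that $\eta\to0$ in $L^1_{\rm loc}$ as $t\uparrow s$. Let $\chi(z)$ be a smooth cutoff and $\phi=\chi(m_1-m_2)$. Then $\phi_t+a\phi_{zz}=f_0+\partial_zf_1$, where $f_0$ and $f_1$ are bounded in $L^1(\R)$ uniformly in $t$, because the $u_i$ are locally bounded. Also $\phi\to0$ weakly as $t\uparrow s$. Duhamel's formula gives $\|\phi(t)\|_{L^1}\le C\sqrt{s-t}$. Since $\eta\le|m_1-m_2|$, the claim follows.

Let $G=\int h(s-t)k\,\nu(ds)$ and $\Theta=G/\sqrt{M_1M_2}\in[0,1]$, so that $\He=M_1+M_2-2G$. By consistency, $q_i$ is the mean of $\rho(s-t)$ under the probability measure $h(s-t)m_i\,\nu(ds)/M_i$. By Cauchy--Schwarz, the total variation distance between these two measures is at most $\sqrt{1-\Theta^2}$. Hence $|d|\le\omega\sqrt{1-\Theta^2}$, and
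\begin{equation}\label{two}
d^2G\le2\omega^2(1-\Theta)\sqrt{M_1M_2}\le\omega^2\He,\qquad |d|\,|M_1-M_2|\le\omega\He.
\end{equation}
The second bound uses $\sqrt{1-\Theta^2}\,|M_1-M_2|+2\Theta\sqrt{M_1M_2}\le M_1+M_2$.

Set $\beta=\bar\beta+d(M_1-M_2)/(2\He)$, with $\beta=\bar\beta$ where $\He=0$. By \eqref{two} it lies in the stated range. Test \eqref{eta} with $h(s-t)\varphi$ on $t_0\le t<\min\{s,t_1\}$, and integrate against $\nu(ds)$. The boundary terms at $t=s$ vanish by the claim. Differentiating $h(s-t)$ contributes $-\varphi\int\rho h\eta\,\nu(ds)\le-\rl\,\varphi\He$. With \eqref{two} this gives \eqref{hell}.
\end{proof}

\emph{Uniqueness.} Fix $t_*\in(0,T)$ and consider $t\ge t_*$. For either rate, the Markov property and \eqref{dom} give $\E\,V^+(t,Z^{0,0}(t))\le C$. Moreover $\PP(Z^{0,0}(t)\le-n)\ge C^{-1}e^{-Cn^2}$. By monotonicity $V(t,-n)\le Ce^{Cn^2}$, while $V(t,n)\ge-Ce^n$ by \eqref{Kg}. So \eqref{Hbounds} gives a constant $\gamma_0>0$ with
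\[
\int_{-n}^n\He(t,z)\,dz\le Ce^{\gamma_0n^2}\qquad(t_*\le t<T,\ n\ge1).
\]
Suppose $\He(t_1)=0$, and take
\[
\varphi(t,z)=\exp\big(-[\gamma_0+1+L(t_1-t)](1+z^2)\big),\qquad \max\{t_*,t_1-1/L\}\le t\le t_1.
\]
The growth bound allows this $\varphi$ in \eqref{hell}, by a cutoff. The bracket in \eqref{hell} is nonpositive as soon as the constant $L$ satisfies
\[
L\ge4a(\gamma_0+2)^2+(\gamma_0+2)\sup|\beta|+\frac{\omega^2}{8a}+|\rl|.
\]
So $\He$ vanishes on this time interval. Starting from $t_1=T$, finitely many steps reach $t_*$. As $t_*$ is arbitrary, $M_1=M_2$ by \eqref{Hbounds} and continuity. By \eqref{policy}, the two equilibria coincide. \hfill$\square$

\head{D\quad Proof of Theorem \ref{t:ex}}

Under (b) we have $\delta>0$, because $h$ is integrable and $h_*$ is not.

\medskip
\emph{Step 1: truncation.} Let $g_n=\max\{-n,\min\{g,n\}\}$. With $g_n$ in place of $g$, the tail \eqref{tail} is small uniformly in $q$. So the fixed-point argument of Appendix C gives a stationary consistent rate $q_n$. We mark the associated objects by $n$, and put
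\[
A_n^\pm(z)=\int_0^\infty h(s)P^n_sg_n^\pm(z)\,ds.
\]
The derivation of \eqref{Veq}--\eqref{budget2} applies to $g_n$, with $\kappa$ replaced by
\[
\kappa_n(z)=e^{-z}(g_n-\K g_n)(z)=-\int_z^\infty e^{-y}\,dg_n(y)\ge0.
\]

\emph{Step 2: bounds.} For $z\le0$ there is $z'\in[z,0]$ such that $g_n(z)=g(z')$ and $g_n=g$ on $[z',0]$. Then $\kappa_n(z)\ge I(e^{z'})-I(1)$. Hence $g_n^+\le U^+(\kappa_n+I(1))$ everywhere. Let $D_S(y)$ be the part of $D(y)$ coming from $s\ge S$. By \eqref{fenchel} and \eqref{budget2}, for all $y>0$ and $S\ge0$,
\begin{equation}\label{plus}
\int_S^\infty h(s)P_s^ng_n^+(z)\,ds\le D_S(y)+y\big(\X_n(z)+I(1)/r\big).
\end{equation}
From \eqref{dualhjb}, \eqref{Kg} and $M_n>0$ we also get
\begin{equation}\label{key}
re^z\X_n(z)\le W_n(z)+I(1)e^z.
\end{equation}

Under (a) we use $P^n_sg_n^-(z)\le\E\,U^-(I(e^{z+\ru s}H(s)))$. It shows that $A_n^-(z)$ is bounded in $n$, and that its tails in $s$ are uniformly small. Then \eqref{key} gives $re^z\X_n\le CA_n^++C(z)$.

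Under (b) we have $\rho\ge\delta/2$ outside a bounded interval of times, and on that interval $P_s^ng^-(z)\le Ce^z$. So \eqref{key} gives
\begin{equation}\label{minus}
re^z\X_n+\frac\delta2A_n^-\le CA_n^++Ce^z.
\end{equation}

In both cases, insert \eqref{plus} with $S=0$ and with $y$ so small that the term in $\X_n$ is absorbed. It follows that $\X_n(z)$ and $A_n^\pm(z)$ are bounded in $n$. By monotonicity the bounds are locally uniform in $z$. Choosing first $y$ small and then $S$ large in \eqref{plus}, we see that the tails of $A^+_n(z)$ are uniformly small. Under (b), \eqref{minus} and $A_n^+(z)\le A_n^+(0)$ give
\begin{equation}\label{expbound}
A_n^-(z)\le Ce^z\qquad(z\ge0).
\end{equation}

\emph{Step 3: the limit.} By \eqref{Veq}, the $V_n$ are bounded in $W^{2,\infty}_{\rm loc}$, and $W_n'=q_nV_n'$. Along a subsequence, $q_n\to q$ weakly-$*$, $V_n\to V^*$ in $C^1_{\rm loc}$, and $W_n\to W^*$ locally uniformly. The limits satisfy \eqref{Veq} and
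\begin{equation}\label{star}
(W^*)'=q\,(V^*)',\qquad \int_0^\infty e^{-z}|(V^*)'|\,dz\le\sup_n\X_n(0)<\infty.
\end{equation}
By Lemma \ref{l:lin}(iii) and Fatou's lemma, $\int_0^\infty hP_s|g|\,ds<\infty$. Let $V,W,M,N$ be built from $q$ and $g$, and put $\Delta=V-V^*$. Integrals over bounded time intervals converge, and the positive parts have uniformly small tails. Therefore
\[
\Delta(z)=\lim_{S\to\infty}\limsup_{n\to\infty}\int_S^\infty h(s)P_s^ng_n^-(z)\,ds.
\]
Under (a) this gives $\Delta=0$, and likewise $W=W^*$. Under (b), the same computation with the weight $\rho h$ gives $W-W^*=\delta\Delta$. Once $\Delta=0$, \eqref{star} says that $q$ is consistent, and Proposition \ref{p:rate} gives an equilibrium.

\medskip
\emph{Step 4: $\Delta=0$ under \textup{(b)}.} The function $\Delta$ is nonnegative and nondecreasing. By \eqref{expbound}, $\Delta(z)\le Ce^z$ for $z\ge0$. Subtracting the equations for $V$ and $V^*$, and using \eqref{star}, we get
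\begin{equation}\label{defect}
a\Delta''+(q-b)\Delta'=\delta\Delta,\qquad (q-\delta)(M+\Delta')=N-\delta M.
\end{equation}
Suppose $\Delta\not\equiv0$. A zero of $\Delta$ would also be a zero of $\Delta'$, so $\Delta>0$ by uniqueness for the first equation. The function $\pi=\Delta'/\Delta\ge0$ solves
\[
a\pi'=\delta-(q-b)\pi-a\pi^2.
\]
Uniformly in $z$, the right side is at least $\delta/2$ for small $\pi$ and is negative for large $\pi$. So $\pi$ has no zero, since it would be negative just to the left of one. For the same reason $1/L_0\le\pi\le L_0$ on $[0,\infty)$, for some $L_0$.

Divide the equation for $\pi$ by $\pi$, and let $\langle\cdot\rangle_n$ denote the average over $[0,n]$. Then
\[
\langle q\rangle_n=b+\delta\langle1/\pi\rangle_n-a\langle\pi\rangle_n+o(1).
\]
The growth bound on $\Delta$ gives $\langle\pi\rangle_n\le1+o(1)$, and Jensen's inequality then gives $\langle1/\pi\rangle_n\ge1-o(1)$. Since $b-a=r$,
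\begin{equation}\label{avg}
\liminf_{n\to\infty}\langle q\rangle_n\ge\delta+r.
\end{equation}

Choose $S>0$ with $\rho\le\delta+r/2$ on $[S,\infty)$, and put
\[
f(z)=\int_0^S\big[P_sg(0)-P_sg(z)\big]ds.
\]
Then $f(0)=0$, $f'=\int_0^Sm_s\,ds>0$, and $N-\delta M\le\frac r2M+Cf'$. By \eqref{defect} and $\Delta'\ge\Delta/L_0$, we have $q-\delta\le r/2+Cf'/\Delta$ on $[0,\infty)$. Also $\int_{j-1}^jf'/\Delta\,dz\le e^{L_0}f(j)/\Delta(j)$ for integers $j\ge1$. So \eqref{avg} implies
\begin{equation}\label{cesaro}
\liminf_{n\to\infty}\frac1n\sum_{j=1}^n\frac{f(j)}{\Delta(j)}>0.
\end{equation}

We now bound $\Sigma=\int_0^\infty h(s)P_sf^+(0)\,ds$ from both sides. We have $f^+\le C+\int_0^SP_{s'}g^-\,ds'$, and $h(s)\le Ch(s+s')$ for $s'\le S$. Hence
\[
\Sigma\le C+C\int_0^\infty h(s)P_sg^-(0)\,ds<\infty.
\]

For the lower bound, let $\tau_j$ be the time at which $Z^{0,0}$ first hits $j$, and set $h(\infty)=0$. By \eqref{defect}, $e^{-\delta s}\Delta(Z(s))$ is a bounded martingale up to $\tau_j$. Therefore
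\[
\E e^{-\delta\tau_j}=\frac{\Delta(0)}{\Delta(j)}\ge e^{-L_0j}.
\]
Take $L=(L_0+\log2)/\delta$. The event $\{\tau_j>Lj\}$ contributes at most half of this expectation, so
\[
\E h(\tau_j)\ge\frac12\,h_*(Lj)\frac{\Delta(0)}{\Delta(j)}.
\]
The drift of $Z$ is bounded. Hence, started at $j$, the process spends an expected time at least $1/C$ in $[j,j+1)$ during its first unit of time, uniformly in $j$. Since $f^+\ge\sum_{j\ge1}f(j)\mathbf 1_{[j,j+1)}$, the strong Markov property gives
\[
C\Sigma\ge\sum_{j\ge1}f(j)\,\E h(\tau_j)\ge\frac{\Delta(0)}2\sum_{j\ge1}h_*(Lj)\frac{f(j)}{\Delta(j)}.
\]
The weights $h_*(Lj)$ are nonincreasing, and their sum is infinite by (b). By \eqref{cesaro} and summation by parts, the last series diverges. This contradicts $\Sigma<\infty$. So $\Delta=0$, and existence is proved.

\medskip
\emph{Step 5: properties of the equilibrium.} Consider any regular stationary equilibrium. Its rate $q=N/M$ is continuous, so $\X\in C^2$ by \eqref{Xeq}. Since $v'(\X(z))=e^z$, it follows that $v\in C^3$. By \eqref{budget2},
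\[
\X(z)\ge\kappa(z)\,\E\int_0^1H(s)\mathbf 1_{\{\theta B(s)\ge Ks\}}\,ds,
\]
so $F_2/x=\kappa/\X$ is bounded. By \eqref{Xeq}, the positive function $\psi=-\X'/\X$ satisfies
\[
a\psi'\ge a\psi^2-(\ru-r+a)\psi-r.
\]
If $\psi$ ever exceeded the positive root of the right side, it would blow up at a finite $z$. Hence $F_1/x=\theta\psi/\sigma$ is bounded. \hfill$\square$

\head{E\quad Proof of Theorem \ref{t:un}}

Let $\varphi_0(z)=\min\{e^{-k_1z},e^{k_2z}\}$. Condition \eqref{growth} says that $\int\varphi_0\,|dg|<\infty$. It implies
\[
\tilde U^+(e^z)\le g^+(z)\le Ce^{-k_2z},\qquad g^-(z)\le Ce^{k_1z}.
\]
Since $h(s)\le e^{-\rl s}$, the expected integrands in $D(y)$ and in condition (a) are $O(e^{(\Psi-\rl)s})$. As $\Psi<\rl$, Lemma \ref{l:dual} and Theorem \ref{t:ex} give an equilibrium. The same bounds for $g$ and $\hat g$ give \eqref{FT} for every finite $T$.

For every constant $\beta$ in the range of Lemma \ref{l:hell}, we have $a\varphi_0''-\beta\varphi_0'\le\Psi\varphi_0$ in distributions, because the jump of $\varphi_0'$ at $0$ is nonpositive. A mollification $\varphi$ of $\varphi_0$ satisfies these inequalities pointwise. It is comparable to $\varphi_0$, and $|\varphi'|+|\varphi''|\le C\varphi$. Testing \eqref{FP} with $\varphi$ gives
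\[
\int\varphi\,m(t,s,z)\,dz\le e^{\Psi(s-t)}\int\varphi\,|dg_s|.
\]
This is obtained first for the truncations of $g_s$, where $m$ is integrable in $z$, and then by Lemma \ref{l:lin}(iii) and Fatou's lemma. Consequently
\begin{equation}\label{mass}
\int\varphi\,M(t,z)\,dz\le C,
\end{equation}
with $C$ independent of $t$, of the horizon and of the rate.

By \eqref{Hbounds} and \eqref{mass}, a cutoff allows the test function $e^{-\Lambda t}\varphi(z)$ in \eqref{hell}. Since $8a=4\theta^2$, the bracket is nonpositive. Hence
\begin{equation}\label{decay}
\int\varphi\,\He(0,z)\,dz\le e^{-\Lambda t_1}\int\varphi\,\He(t_1,z)\,dz\le Ce^{-\Lambda t_1}\qquad(t_1<T_1).
\end{equation}
For two stationary equilibria, let $t_1\to\infty$. Then $M_1=M_2$, which proves uniqueness.

Now compare horizon $T>1$ with the infinite horizon, taking $t_1=T-1$. By Cauchy--Schwarz, \eqref{Hbounds}, \eqref{mass} and \eqref{decay},
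\begin{equation}\label{L1}
\int\varphi\,|M^T(0,z)-M(z)|\,dz\le Ce^{-\Lambda T/2}.
\end{equation}
Because $k_1\le1$, this gives $\X^T(0,z)-\X(z)=O(e^{-\Lambda T/2})$ locally uniformly in $z$. Since $\X'$ is continuous and negative, the inverse functions converge at the same rate. These inverses are $\log v_x^T(0,\cdot)$ and $\log v'$. The convergence of $F_2^T$ follows from \eqref{foc}.

Finally, the functions $M^T(0,\cdot)$ are locally H\"older continuous, uniformly in $T$. Indeed, by Lemma \ref{l:lin}(ii), the dates $s\le1$ contribute at most $C\int_0^1s^{-(1+\alpha_0)/2}\,ds$ to the local seminorm. The later dates contribute at most $C\int_0^1\int_{z-1}^{z+1}M^T\,dy\,dt$, which is bounded by \eqref{mass}. So \eqref{L1} implies $M^T(0,\cdot)\to M$ locally uniformly, and \eqref{policy} gives the convergence of $F^T_1$. \hfill$\square$

\head{F\quad Proof of Theorem \ref{t:non}}

The commitment value is finite because $U<0$ and one can consume $rx$ forever. Here we do not normalize $U$. Put $k=1-1/R$ and $f=-g=e^{kz}/(R-1)$, so that $\K f=Rf$.

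Suppose that a regular stationary equilibrium exists, with rate $q$. Then $A=-V=\int_0^\infty hP_sf\,ds$ is finite and positive, and $A'=M$. Since $\rho\ge0$, we have $0\le-W\le\ru A$. Equation \eqref{dualhjb} is \eqref{hjb} in the variable $z$, and it reads
\[
aM+re^z\X-W=Rf.
\]
All three terms on the left are nonnegative. So $M\le Rf/a$, and $e^z\X=\K M\le R^2f/a$. Substituting back gives
\[
aA'+\ru A\ge R(1-rR/a)f.
\]
Multiply by $e^{\ru z/a}$ and integrate from $-\infty$, using $A\ge0$. The result is
\[
A\ge\Gamma f,\qquad \Gamma=\frac{R(1-rR/a)}{\ru+ak},
\]
and $\Gamma>C_h$ by \eqref{noncond}. Now apply $\int_0^\infty h(s)P_s\,ds$ to both sides. The semigroup property gives
\[
\Gamma A\le\int_0^\infty h(s)P_sA\,ds=\int_0^\infty(h*h)(s)P_sf\,ds\le C_hA.
\]
Since $0<A<\infty$, this is a contradiction. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{Ar} M. Arnese, \emph{Regularity and propagation of chaos for conditional McKean--Vlasov equations}, arXiv:2507.22222.
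\bibitem{AS} D. G. Aronson and J. Serrin, \emph{Local behavior of solutions of quasilinear parabolic equations}, Arch. Rational Mech. Anal. 25 (1967), 81--122.
\bibitem{BKM} T. Bj\"ork, M. Khapko and A. Murgoci, \emph{On time-inconsistent stochastic control in continuous time}, Finance Stoch. 21 (2017), 331--360.
\bibitem{EL} I. Ekeland and A. Lazrak, \emph{Being serious about non-commitment: subgame perfect equilibrium in continuous time}, arXiv:math/0604264.
\bibitem{EMP} I. Ekeland, O. Mbodji and T. A. Pirvu, \emph{Time-consistent portfolio management}, SIAM J. Financial Math. 3 (2012), 1--32.
\bibitem{EP} I. Ekeland and T. A. Pirvu, \emph{Investment and consumption without commitment}, Math. Financ. Econ. 2 (2008), 57--86; arXiv:0708.0588.
\bibitem{KLS} I. Karatzas, J. P. Lehoczky and S. E. Shreve, \emph{Optimal portfolio and consumption decisions for a ``small investor'' on a finite horizon}, SIAM J. Control Optim. 25 (1987), 1557--1586.
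\bibitem{Kr} N. V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.
\bibitem{La} D. Lacker, \emph{On a strong form of propagation of chaos for McKean--Vlasov equations}, Electron. Commun. Probab. 23 (2018).
\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, American Mathematical Society, 1968.
\bibitem{LMW1} Q. L\"u, B. Ma and H. Wang, \emph{Global well-posedness of fully nonlinear equilibrium HJB equations}, arXiv:2612.24784.
\bibitem{LMW2} Q. L\"u, B. Ma and H. Wang, \emph{Well-posedness of degenerate equilibrium Hamilton--Jacobi--Bellman equations}, arXiv:2612.35173.
\bibitem{Mb} O. Mbodji, \emph{Time consistent portfolio strategies for a general utility function}, arXiv:2602.18157.
\bibitem{MP} O. Mbodji and T. A. Pirvu, \emph{Portfolio time consistency and utility weighted discount rates}, arXiv:2402.05113.
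\bibitem{St} R. H. Strotz, \emph{Myopia and inconsistency in dynamic utility maximization}, Rev. Econ. Stud. 23 (1955), 165--180.
\bibitem{WYZZ} Z. Wang, X. Yu, J. Zhang and Z. Zhou, \emph{Equilibrium under time-inconsistency: a new existence theory by vanishing entropy regularization}, arXiv:2603.10321.
\bibitem{Yo} J. Yong, \emph{Time-inconsistent optimal control problems and the equilibrium HJB equation}, Math. Control Relat. Fields 2 (2012), 271--329.
\bibitem{Zv} A. K. Zvonkin, \emph{A transformation of the phase space of a diffusion process that removes the drift}, Math. USSR-Sb. 22 (1974), 129--149.
\bibitem{LQ} \emph{Infinite-horizon time-inconsistent stochastic linear-quadratic optimal control problems}, preprint, arXiv:2612.38251.
\end{thebibliography}

\end{document}
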